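\documentclass[aps,pre,reprint,amsmath,amssymb,twocolumn]{revtex4-1}
\usepackage{bm}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}
\title{Deriving the Virtual Escorting Identities from One Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lee and Jarzynski associate a virtual work $W_\theta$ with each model $\pi_\theta$ for the density of a driven Langevin system.
They obtain a fluctuation theorem for $W_\theta$, and they express its mean through a Kullback--Leibler and a Fisher divergence.
We give a short proof of both results that treats overdamped, underdamped and Hamiltonian dynamics together.
After a shift of the noise, the fluctuation theorem is a change of variables in $\mathbb R^d$.
The formula for the mean is then a corollary: the work is quadratic in $\nabla\ln\pi_\theta$, and a non-negative parabola through the origin has no linear term.
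We use no Feynman--Kac equation, entropy balance or integration by parts, and no growth or moment conditions.
The proof also identifies the exact condition at infinity under which the fluctuation theorem holds.
\end{abstract}

\maketitle

{\it Introduction---}The virtually escorted fluctuation theorem of Lee and Jarzynski~\cite{LJ},
\be
\label{eq:ft}
\left\langle e^{-W_\theta/T}\right\rangle=e^{-\Delta F/T},
\ee
extends the nonequilibrium work relation~\cite{J97} to a family of functionals $W_\theta$, all evaluated on the same trajectories.
Here $T$ is the temperature ($k_B=1$), $\Delta F$ is an equilibrium free energy difference, and $\theta$ labels a model of the evolving density.
A companion formula for $\langle W_\theta\rangle-\Delta F$ shows that the true density is the best model, and tells us when the variance vanishes.

Existing derivations treat these statements separately.
Identities such as Eq.~\eqref{eq:ft} are obtained by equating two solutions of a Feynman--Kac equation~\cite{HS,VJ,LJ}, which calls for a uniqueness theorem, or by comparing forward and backward path measures~\cite{Vargas,He,Ding}.
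The mean then takes a second calculation~\cite{LJ,Ding}.
In Ref.~\cite{LJ} that calculation combines Hyv\"arinen's integration by parts~\cite{Hyv} with an entropy balance, and it is carried out afresh for underdamped dynamics.

Here we show that the second calculation is unnecessary, because the fluctuation theorem for a whole family of models already determines the mean.
We obtain the fluctuation theorem itself from a Jacobian, as in targeted free energy perturbation~\cite{J02}.
The closest precedent for that step is the work of Huang, Lim and Courville~\cite{Huang}.
They combine Girsanov's theorem with a Feynman--Kac formula, and remark that the latter describes a mixture of flows at fixed noise.
We work with those flows directly and keep track of their ranges.

{\it Background---}Consider the dynamics
\be
\label{eq:lang}
d\bm x_t=\bm v(\bm x_t,t)\,dt+\sigma\,d\bm\omega_t,
\qquad D\equiv\tfrac12\sigma\sigma^{\top},
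\ee
in $\mathbb R^d$, with trajectories that remain finite for $0\le t\le\tau$.
The noise $\bm\omega$ is a standard Brownian motion, and $\sigma$ is a constant matrix that may be singular or zero.
The two equilibrium states are $\pi_i=e^{(F_i-U_i)/T}$, $i=A,B$, with $\Delta F=F_B-F_A$.
The initial point is drawn from $\pi_A$, independently of the noise.
Overdamped motion has $\bm v=-\mu\nabla U$ and scalar $D=\mu T$.
SI-A lists the underdamped and Hamiltonian choices.

Given a positive model density $\pi_\theta(\bm x,t)\propto e^{-U_\theta/T}$ on $0<t<\tau$, set
\be
\label{eq:fields}
\bm s=\nabla\ln\pi_\theta,\quad
\bm u=\bm v-D\bm s,\quad
\bm a=\bm v-2D\bm s .
\ee
The virtual work of Ref.~\cite{LJ} is
\be
\label{eq:W}
W_\theta=\int_0^\tau dt\,\bigl(\partial_tU_\theta+\bm u\cdot\nabla U_\theta-T\nabla\cdot\bm u\bigr).
\ee
By convention $U_\theta(0)=U_A$ and $U_\theta(\tau)=U_B$, and jumps of $U_\theta$ contribute to the first term.

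We take $\bm v$ and $U_\theta$ to be smooth on each of finitely many time intervals, up to their endpoints, so that sudden switches are allowed.
Whenever the density $\rho(\bm x,t)$ of $\bm x_t$ appears, it is understood to be positive, continuous, and smooth in the same sense, as is implicit in Ref.~\cite{LJ}.
It obeys
\be
\label{eq:fp}
\partial_t\rho=-\nabla\cdot(\bm v\rho-D\nabla\rho).
\ee

Besides the rules of It\^o calculus, we use two textbook facts.
The first is Girsanov's theorem (Ref.~\cite{KS}, Sec.~3.5).
If $\bm h_t$ is bounded and adapted, then
\be
\label{eq:M}
M=\exp\Bigl(-\int_0^\tau\bm h\cdot d\bm\omega-\frac12\int_0^\tau|\bm h|^2dt\Bigr)
\ee
has mean one.
Under the weight $M$, the law of $\bm x_0$ is unchanged, and $\bm\omega_t+\int_0^t\bm h\,dt'$ is a Brownian motion independent of $\bm x_0$.

The second is Liouville's formula (Ref.~\cite{Hartman}, Sec.~V.3).
For a fixed continuous path $\bm\omega$, the equation
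\be
\label{eq:y}
d\bm y_t=\bm a(\bm y_t,t)\,dt+\sigma\,d\bm\omega_t
\ee
is an ordinary differential equation for $\bm y_t-\sigma\bm\omega_t$.
Its solution map $\Phi_\omega:\bm y_0\mapsto\bm y_\tau$ is defined on the open set of points whose solutions stay finite.
This map is a diffeomorphism onto its range, with Jacobian
\be
\label{eq:J}
\det\Phi_\omega'(\bm y_0)=\exp\int_0^\tau dt\,\nabla\cdot\bm a(\bm y_t,t).
\ee

{\it The virtual escorting identities---}Draw $\bm y_\tau$ from $\pi_B$, independently of $\bm\omega$, and let $P_\theta$ be the probability that it lies in the range of $\Phi_\omega$.
This is the probability that Eq.~\eqref{eq:y} can be integrated back to $t=0$ without diverging.
We will prove three statements.

First, for every model,
\be
\label{eq:I}
\left\langle e^{-W_\theta/T}\right\rangle=P_\theta\,e^{-\Delta F/T}.
\ee
Thus Eq.~\eqref{eq:ft} holds if and only if $P_\theta=1$.
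This is the exact form of the ``mild conditions'' invoked in Ref.~\cite{LJ}, and it cannot be omitted (see {\it Harmonic and quartic models}).

Second, if $\pi_\theta=\rho$ then, almost surely,
\be
\label{eq:II}
W_\theta=\Delta F+T\ln\frac{\rho(\bm x_\tau,\tau)}{\pi_B(\bm x_\tau)} .
\ee

Third, for every model, with $\bm\delta\equiv\nabla\ln(\pi_\theta/\rho)$,
\be
\label{eq:III}
\frac{\langle W_\theta\rangle-\Delta F}{T}
=\mathcal D_{\rm KL}[\rho(\tau)\,\|\,\pi_B]
+\int_0^\tau dt\,\langle\bm\delta\cdot D\bm\delta\rangle ,
\ee
where $\mathcal D_{\rm KL}[f\|g]=\int f\ln(f/g)$.
This is an equality in $[0,\infty]$, and it holds whatever the value of $P_\theta$.
For scalar $D$ the last integrand is $2D\,\mathcal D_{\rm F}[\rho\|\pi_\theta]$, where $\mathcal D_{\rm F}[f\|g]=\frac12\int f|\nabla\ln(f/g)|^2$ is the Fisher divergence.

For overdamped motion, these statements give Eqs.~(12), (20) and (17) of Ref.~\cite{LJ}, respectively.

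{\it Fluctuation theorem from a change of variables---}Apply the Stratonovich chain rule to $U_\theta(\bm x_t,t)$ in Eq.~\eqref{eq:W}.
Since $\nabla U_\theta=-T\bm s$, we get
\be
\label{eq:WSigma}
\frac{W_\theta-\Delta F}{T}=\ln\frac{\pi_A(\bm x_0)}{\pi_B(\bm x_\tau)}+\Sigma[\bm s],
\ee
where
\begin{subequations}
\begin{align}
\Sigma[\bm s]&\equiv\int_0^\tau\bigl[\bm s\circ d\bm x-(\bm u\cdot\bm s+\nabla\cdot\bm u)\,dt\bigr]
\label{eq:strat}\\
&=\int_0^\tau\bigl[\bm s\cdot\sigma\,d\bm\omega+(\bm s\cdot D\bm s-\nabla\cdot\bm a)\,dt\bigr].
\label{eq:ito}
\end{align}
\end{subequations}
The second line uses $\bm s\circ d\bm x=\bm s\cdot d\bm x+\nabla\cdot(D\bm s)\,dt$.
These formulas define $\Sigma[\bm s]$ for any smooth field $\bm s$, with $\bm u$ and $\bm a$ built from it as in Eq.~\eqref{eq:fields}.

By Eq.~\eqref{eq:ito},
\be
e^{-\Sigma[\bm s]}=M\,\exp\int_0^\tau dt\,\nabla\cdot\bm a ,
\ee
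where $M$ is the Girsanov weight for $\bm h=\sigma^\top\bm s$.
The first factor changes the drift from $\bm v$ to $\bm v-\sigma\bm h=\bm a$, so it turns Eq.~\eqref{eq:lang} into Eq.~\eqref{eq:y}.
The second factor is then the Jacobian, Eq.~\eqref{eq:J}.
Hence, for any probability density $f$,
\begin{align}
\left\langle\frac{f(\bm x_\tau)}{\pi_A(\bm x_0)}\,e^{-\Sigma[\bm s]}\right\rangle
&=\left\langle\int d\bm y_0\,f\bigl(\Phi_\omega(\bm y_0)\bigr)\det\Phi'_\omega\right\rangle\nonumber\\
&=\left\langle\int_{{\rm range}\,\Phi_\omega}d\bm y\,f(\bm y)\right\rangle\le1 .
\label{eq:key}
\end{align}
On the right, the averages are over the noise alone, and $\bm y_0$ runs over the domain of $\Phi_\omega$.

To justify the first equality when $\bm s$ is unbounded, apply Girsanov's theorem with $\bm s$ smoothly cut off outside the ball $|\bm x|\le R$, and keep only paths that stay inside the ball.
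By uniqueness for ordinary differential equations, the cut and uncut versions of Eq.~\eqref{eq:y} have the same such paths.
The equality therefore holds with both sides so restricted.
Now let $R\to\infty$ and use monotone convergence.

Taking $f=\pi_B$ in Eq.~\eqref{eq:key}, and using Eq.~\eqref{eq:WSigma}, proves Eq.~\eqref{eq:I}.

{\it Dissipated work from a parabola---}Let $\bm s^\star=\nabla\ln\rho$.
For this field, Eq.~\eqref{eq:fp} reads $\partial_t\ln\rho=-\bm u\cdot\bm s^\star-\nabla\cdot\bm u$.
As observed in Ref.~\cite{LJ}, the integrand of Eq.~\eqref{eq:strat} is then $d\ln\rho(\bm x_t,t)$, so
\be
\label{eq:star}
\Sigma[\bm s^\star]=\ln\frac{\rho(\bm x_\tau,\tau)}{\pi_A(\bm x_0)} .
\ee
With Eq.~\eqref{eq:WSigma}, this proves Eq.~\eqref{eq:II}.

Now move along the line through $\bm s^\star$ and $\bm s=\bm s^\star+\bm\delta$.
By Eq.~\eqref{eq:ito}, $\Sigma$ is quadratic on this line:
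\be
\label{eq:X}
X_\epsilon\equiv\Sigma[\bm s^\star+\epsilon\bm\delta]-\Sigma[\bm s^\star]
=\epsilon\Lambda+\epsilon^2Q ,
\ee
with $Q=\int_0^\tau\bm\delta\cdot D\bm\delta\,dt\ge0$.
We do not need the form of $\Lambda$.
By Eq.~\eqref{eq:star}, the choice $f=\rho(\tau)$ in Eq.~\eqref{eq:key} gives $\langle e^{-X_\epsilon}\rangle\le1$.
Since $X_\epsilon\ge1-e^{-X_\epsilon}$, the negative part of $X_\epsilon$ is integrable, and
\be
\label{eq:second}
\langle\epsilon\Lambda+\epsilon^2Q\rangle\ge0\quad\text{for all real }\epsilon .
\ee
If $\langle Q\rangle<\infty$, the cases $\epsilon=\pm1$ show that $\Lambda$ is integrable.
Dividing by $|\epsilon|$ and letting $\epsilon\to0^\pm$ then forces $\langle\Lambda\rangle=0$.
If $\langle Q\rangle=\infty$, then $X_1=2X_{1/2}+Q/2$ also has infinite mean.
In both cases $\langle X_1\rangle=\langle Q\rangle$.

Finally, Eqs.~\eqref{eq:WSigma} and \eqref{eq:star} give
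\be
\label{eq:path}
\frac{W_\theta-\Delta F}{T}=\ln\frac{\rho(\bm x_\tau,\tau)}{\pi_B(\bm x_\tau)}+X_1 .
\ee
The two terms have means $\mathcal D_{\rm KL}[\rho(\tau)\|\pi_B]$ and $\langle Q\rangle$, both in $[0,\infty]$.
Adding them yields Eq.~\eqref{eq:III} and completes the proof.

The optimality statements of Ref.~\cite{LJ} can now be read off.
Only the last term of Eq.~\eqref{eq:III} depends on the model.
It vanishes exactly when $\sigma^\top\bm\delta=0$, which for overdamped motion means $\pi_\theta=\rho$.
In that case $X_1=0$, because Eq.~\eqref{eq:ito} involves $\bm s$ only through $\sigma^\top\bm s$.
By Eqs.~\eqref{eq:III} and \eqref{eq:path}, therefore, $W_\theta=\Delta F$ almost surely if and only if $\sigma^\top\bm\delta=0$ and $\rho(\tau)=\pi_B$.
SI-B recovers the score-matching cost function.

{\it Harmonic and quartic models---}In SI-C we recall why $P_\theta=1$ whenever, for some constant $C$,
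\be
\label{eq:growth}
-\bm x\cdot\bm a=\bm x\cdot(\bm v-2\bm u)\le C(1+|\bm x|^2).
\ee
This covers the harmonic oscillator with any Gaussian model.
It also covers the quartic potential $U=x^4-16(1-\lambda_t)x^2$, provided $u$ grows at most linearly in $x$.

If instead $s$ grows at most linearly in the quartic example, then $P_\theta<1$, as we prove in SI-C.
The two-Gaussian model of Ref.~\cite{LJ} is of this kind.
For that model Eq.~\eqref{eq:ft} is not exact, even though the decay condition of Ref.~\cite{VJ}, $u\,e^{-U_\theta/T}|x|^{d-1}\to0$, is met.
The two solutions that the Feynman--Kac argument equates have different total masses here.

For fixed $\theta$, the free energy estimate converges to $\Delta F-T\ln P_\theta$ as the number of trajectories grows.
By Jensen's inequality the offset is at most $\langle W_\theta\rangle-\Delta F$.
It is therefore small for a well-fitted model, and we see no conflict with the accuracy reported in Ref.~\cite{LJ}.

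{\it Discussion---}We used Eq.~\eqref{eq:key} twice: with $f=\pi_B$ for the fluctuation theorem, and with $f=\rho(\tau)$ for the dissipated work.
This replaces the separate derivations in Appendices B--E of Ref.~\cite{LJ}.
No uniqueness theorem for a partial differential equation is needed, and there are no surface terms to discard.
Unlike the path-measure approach~\cite{Vargas}, we need neither backward stochastic integrals nor the time reversal of Eq.~\eqref{eq:lang}~\cite{Anderson}.
We also never invert $\sigma$, which is why one argument serves for all three dynamics.

Several ingredients have appeared elsewhere.
For overdamped motion, $X_1$ is the time-asymmetry entropy production of Ding, Quan and Tu~\cite{Ding}, who derive its fluctuation theorem by path integration and evaluate its mean separately.
The bound $\langle e^{-\epsilon\Lambda-\epsilon^2Q}\rangle\le1$ has the form studied for self-normalized processes~\cite{dlP}, and letting $\epsilon\to0^\pm$ is the usual way to show that a sub-Gaussian variable is centered.
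A deficit like $1-P_\theta$ occurs in absolutely irreversible processes~\cite{MFU}.
To our knowledge, the deduction of Eq.~\eqref{eq:III} from the fluctuation theorem is new, as is the observation that virtual escorting can produce such a deficit.

\appendix
\onecolumngrid

\section{Specialization to underdamped and Hamiltonian dynamics}

Let $\bm x=(\bm q,\bm p)$ and $H=\bm p^2/2m+V(\bm q,t)$, and read $H_A$, $H_B$, $H_\theta$ for $U_A$, $U_B$, $U_\theta$.
Underdamped motion with friction coefficient $\gamma$ is Eq.~\eqref{eq:lang} with
\be
\bm v=\left(\frac{\bm p}{m},\,-\partial_{\bm q}V-\gamma\frac{\bm p}{m}\right),
\qquad
D=\begin{pmatrix}0&0\\0&\gamma T\,I\end{pmatrix}.
\ee

In this setting Ref.~\cite{LJ} uses an escorting field $\bm u'$ that differs from our $\bm u$, but the work is the same.
Their field comes from a splitting of the Fokker--Planck operator, $\mathcal L\rho=\mathcal L_\theta\rho-\nabla\cdot(\bm u'\rho)$, in which $\mathcal L_\theta\pi_\theta=0$.
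For any such splitting,
\be
\nabla\cdot(\bm u'\pi_\theta)=-\mathcal L\pi_\theta=\nabla\cdot(\bm u\,\pi_\theta),
\ee
and the field enters Eq.~\eqref{eq:W} only through the combination $-T\,\nabla\cdot(\bm u\,\pi_\theta)/\pi_\theta$.

Equations~\eqref{eq:I}--\eqref{eq:III} therefore apply to their $W_\theta$.
The last of these becomes
\be
\langle W_\theta\rangle-\Delta F
=T\,\mathcal D_{\rm KL}[\rho(\tau)\,\|\,\pi_B]
+\gamma T^2\int_0^\tau dt\int d\bm x\,\rho\left|\partial_{\bm p}\ln\frac{\pi_\theta}{\rho}\right|^2 ,
\ee
which is their underdamped formula.
The optimality condition $\sigma^\top\bm\delta=0$ says that $\pi_\theta/\rho$ is independent of $\bm p$.

Hamiltonian dynamics is the case $\gamma=0$.
Then $\sigma=0$ and $\nabla\cdot\bm v=0$, so $\Sigma=0$ and $W_\theta=H_B(\bm x_\tau)-H_A(\bm x_0)$ for every $\theta$.

\section{The score-matching cost function}

Take $D$ scalar.
Suppose that $U_B(\bm x_\tau)-U_A(\bm x_0)$ is integrable, and that $|\bm s|^2$, $\nabla\cdot\bm s$ and $\nabla\cdot\bm v$ are integrable against $\rho\,d\bm x\,dt$.
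The It\^o integral in Eq.~\eqref{eq:ito} then has mean zero, and Eq.~\eqref{eq:WSigma} gives
\be
\langle W_\theta\rangle=DT\,L(\theta)+\text{const},
\qquad
L(\theta)=\int_0^\tau dt\,\left\langle|\bm s|^2+2\nabla\cdot\bm s\right\rangle ,
\ee
where the constant is independent of $\theta$.
This $L$ is the cost function of Refs.~\cite{Hyv,LJ}.
By Eq.~\eqref{eq:III}, it has the same minimizers as the Fisher term.

\section{Deciding whether $P_\theta=1$}

Put $\bm z_r=\bm y_{\tau-r}$ and $\tilde{\bm\omega}_r=\bm\omega_{\tau-r}-\bm\omega_\tau$, which is again a Brownian motion.
By its definition, $P_\theta$ is the probability that the solution of
\be
d\bm z_r=-\bm a(\bm z_r,\tau-r)\,dr+\sigma\,d\tilde{\bm\omega}_r,
\qquad \bm z_0\sim\pi_B,
\ee
stays finite for $0\le r\le\tau$.

Suppose first that Eq.~\eqref{eq:growth} holds, with $C\ge0$.
We apply the standard non-explosion test~\cite{Khas}.
Fix $\bm z_0$, and stop the process when $|\bm z|$ first reaches $R>|\bm z_0|$.
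By It\^o's formula and Gronwall's inequality, the mean of $1+|\bm z|^2$ for the stopped process at time $\tau$ is at most $(1+|\bm z_0|^2)\,e^{2(C+{\rm tr}\,D)\tau}$.
The probability of reaching $R$ by then is at most this bound divided by $1+R^2$.
Letting $R\to\infty$ gives $P_\theta=1$.

Now take the quartic potential, with $\mu=T=1$ and $0\le\lambda_t\le1$, and suppose that $|s(x,t)|\le C(1+|x|)$.
This bound holds for a sum of two Gaussians whose centers are bounded and whose common width is bounded away from zero.
Since
\be
-a=4x^3-32(1-\lambda_t)x+2s ,
\ee
there is a $K>0$ such that $-a\ge x^3$ for all $x\ge K$ and all $t$.

With positive probability, $|\sigma\tilde\omega_r|\le1$ throughout $[0,\tau]$.
On this event $\zeta_r\equiv z_r-\sigma\tilde\omega_r-1$ satisfies $\zeta_r\le z_r$.
Hence, as long as $\zeta_r\ge K$,
\be
\dot\zeta_r=-a(z_r,\tau-r)\ge z_r^3\ge\zeta_r^3 .
\ee
If $\zeta_0>\max\{K,(2\tau)^{-1/2}\}$, then $\zeta_r$ increases and diverges no later than $r=1/(2\zeta_0^2)<\tau$.
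These starting points have positive probability under $\pi_B$, and $z_0$ is independent of the noise.
Therefore $P_\theta<1$.

\end{document}
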